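# Sharp Stability of Graph Scattering Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering transforms represent network data through a cascade of fixed graph wavelets and pointwise nonlinearities. Gama, Bruna and Ribeiro bounded their sensitivity to a relative perturbation of size $\varepsilon$, to first order, when the perturbation is almost a uniform dilation. Without that restriction, the known filter bound grows like $\sqrt N$ on graphs with $N$ nodes.

We remove the restriction and determine what its removal costs. For graph Laplacians and regular wavelets it costs only a constant factor. Arbitrary reweightings of edges and nodes change the representation by $O(\varepsilon)$, with an explicit constant independent of the graph size, the spectral gap and the number of scales. For wavelets that are only integral Lipschitz, the rate is $\varepsilon\log\min\{N,1/\varepsilon\}$. For arbitrary symmetric shift operators and arbitrary error matrices, it is $\varepsilon\log N$. These bounds have no remainder terms, and we prove that their logarithms are necessary.

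## 1 Introduction

A useful representation of data should change little when the domain of the data is slightly deformed. Mallat [1] proved such a property for the scattering transform, a convolutional network whose filters are fixed wavelets. For network data the domain is a graph whose weights are usually estimated or time-varying, so the corresponding question concerns perturbations of the graph.

Gama, Bruna and Ribeiro [2] studied this question for the graph scattering transform (GST) $\Phi$ with $L$ layers and $J$ wavelets. The wavelets have frame bound $B$ and satisfy $|\lambda h_j'(\lambda)|\le C$. For a perturbed shift operator $\hat S=S+E^{\mathsf T}S+SE$ with $\|E\|\le\varepsilon/2$, their main theorem reads

$$
\|\Phi(S,x)-\Phi(\hat S,x)\|\le\frac{\varepsilon C}{B}\Big(\sum_{\ell=0}^{L-1}\ell^2(B^2J)^\ell\Big)^{1/2}\|x\|. \tag{1}
$$

This result has three limitations.

- It assumes the structural constraint $\|E/m_N-I\|\le\varepsilon$, where $m_N$ is the eigenvalue of $E$ of largest modulus. Thus $E$ is within $\varepsilon^2/2$ of a multiple of the identity. As [2] notes, one cannot dilate one part of the graph and contract another.
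- The constant grows like $J^{(L-1)/2}$.
- The proof discards an $O(\varepsilon^2)$ term that is not uniform over graphs (see Remark 1).

Our main contribution is a stability theorem without these limitations, together with matching lower bounds. Its central ingredient is an estimate for the heat flow that holds on every graph with nonnegative weights.

Section 2 reviews earlier work and Section 3 defines the transform. Section 4 introduces the perturbation models (Sec. 4.1) and states the stability of wavelets (Prop. 1) and of the GST (Theorem 1). Section 5 gives the lower bounds (Theorem 2), and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

The closest result after [2] is [3, Theorem 2]. It drops the structural constraint and bounds the change of one filter by $2C(1+\delta\sqrt N)\|E\|+O(\|E\|^2)$, where $\delta\le8$ measures eigenvector misalignment. This estimate is still used in recent work [4]. We replace $\sqrt N$ by $\log N$, which is optimal.

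For absolute perturbations, the bounds of [5] depend on the graph size, and those for diffusion wavelets [6, 7, 8] depend on the spectral gap. Koke and Kutyniok [9] avoid the gap, but use the Frobenius norm of the perturbation and ordinary Lipschitz constants, which are of order $2^J$ for dyadic wavelets. The bound for spectral sparsification in [10] depends on the coefficients of a polynomial filter. Our passage from wavelets to the GST (Prop. 2) is the usual frame argument, as in [6].

We use the Schur multiplier approach to operator perturbation. Aleksandrov and Peller [11] proved a logarithmic bound for scalar Lipschitz functions of matrices, which we quote in (8). Their paper also contains scalar forerunners of our Lemmas 1, 2 and 5, and the scalar upper bound $\varepsilon\log(1/\varepsilon)$. They obtained the lower bound $\varepsilon\sqrt{\log(1/\varepsilon)}$ and left the gap open. Our construction closes it (Remark 2).

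Lemma 4 is a heat flow analogue of the martingale paraproduct inequality. Semigroup paraproducts are studied under doubling and off-diagonal assumptions in [12], and a related dimension-free theory is developed in [13]. The device of differentiating a convex function along a heat flow is standard; see [14].

## 3 Graph scattering transforms

### 3.1 Network data

A graph on $N\ge2$ nodes is described by a real symmetric shift operator $S$, and a signal is a vector $x\in\mathbb R^N$. We do not treat the nonsymmetric normal operators that [2] also admits. Norms are Euclidean or operator norms. The letter $c$ denotes positive absolute constants that may change from line to line.

A *weighted Laplacian* is an operator

$$
S=M^{-1/2}\Delta M^{-1/2},\qquad x^{\mathsf T}\Delta x=\sum_{\{i,k\}}w_{ik}(x_i-x_k)^2,
$$

where $w_{ik}\ge0$ and $M=\operatorname{diag}(\mu_i)$ with $\mu_i>0$. Taking $M=I$ gives the combinatorial Laplacian. Taking $M$ to be the degree matrix gives the normalized Laplacian.

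### 3.2 Graph wavelets and graph scattering transforms

A *bank* is a map $h=(h_1,\dots,h_J):\mathbb R\to\mathbb R^J$ that is $C^1$ away from $0$ and satisfies $\|h(\lambda)\|\le B$. Let $W(S)x=(h_j(S)x)_{j=1}^J$, so that $\|W(S)\|\le B$. No lower frame bound is needed.

With $|\cdot|$ applied entrywise, the GST $\Phi(S,x)$ is the vector of coefficients

$$
\phi_{(j_1,\dots,j_\ell)}(S,x)=U\,\big|h_{j_\ell}(S)\cdots|h_{j_1}(S)x|\cdots\big|,\qquad 0\le\ell<L,
$$

where $U$ is a fixed linear functional. The choice in [2] is $U=N^{-1}\mathbf 1^{\mathsf T}$, which has norm $N^{-1/2}$.

Put $g_\pm(s)=h(\pm e^s)$. We use three properties of banks.

- The bank is *integral Lipschitz* if $|\lambda h_j'(\lambda)|\le C$ for all $j$ and all $\lambda\neq0$. This is the hypothesis of [2].
- It is *$\kappa$-regular* if $\|g_\pm'\|\le\kappa B$ and $g_\pm'$ is $\kappa^2B$-Lipschitz.
- It has *range* $R\ge2$ if there are $h_\infty\in\mathbb R^J$ and $0<\lambda_-\le\lambda_+\le e^R\lambda_-$ such that, for $\lambda\ne0$,
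$$
\|h(\lambda)-h(0)\|\le B|\lambda|/\lambda_-,\qquad \|h(\lambda)-h_\infty\|\le B\lambda_+/|\lambda| .
$$

Standard dyadic banks have $B$ and $\kappa$ independent of $J$, and $R=O(J)$. This follows by summing geometric series whenever $h(0)=0$ and

$$
|(\lambda\partial_\lambda)^kh_j(\lambda)|\le \mathrm{const}\cdot\min\{2^j|\lambda|,(2^j|\lambda|)^{-1}\},\qquad k=0,1,2.
$$

One example is the diffusion bank $h_j(\lambda)=(1-\lambda/2)^{2^{j-1}}-(1-\lambda/2)^{2^j}$ of [6], used on $[0,2]$. After a smooth cutoff on $[2,3]$ and even extension, it has $B=1$ and an absolute constant $\kappa$.

## 4 Stability to perturbations

With average pooling, the GST is unchanged when the graph and the signal are relabeled together [2, Prop. 1]. We therefore fix a labeling. The results apply equally after any such relabeling.

### 4.1 Perturbation models

We call $\hat S$ an *$\varepsilon$-congruence* of $S$ if

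$$
\hat S=(I+E)^{\mathsf T}S(I+E),\qquad\|E\|\le\varepsilon\le\tfrac12. \tag{2}
$$

The real matrix $E$ is otherwise arbitrary. To first order this is the model of [2]. Corollary 1 treats their additive form exactly.

For weighted Laplacians, we call $\hat S=\hat M^{-1/2}\hat\Delta\hat M^{-1/2}$ an *$\varepsilon$-reweighting* of $S$ if

$$
e^{-\varepsilon}\Delta\preceq\hat\Delta\preceq e^\varepsilon\Delta,\qquad e^{-\varepsilon}M\preceq\hat M\preceq e^\varepsilon M. \tag{3}
$$

For combinatorial and normalized Laplacians, the first condition implies the second. It holds whenever each edge weight is multiplied by its own factor in $[e^{-\varepsilon},e^\varepsilon]$, so dilations and contractions can be mixed freely. It also holds for spectral sparsifiers, which may delete most of the edges.

**Remark 1.** The quadratic term in (2) is needed for a bound that is uniform over graphs. For small $\varepsilon$, let

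$$
S=\begin{pmatrix}t&0\\0&0\end{pmatrix},\qquad E=\begin{pmatrix}\varepsilon/4&\varepsilon^2/8\\ \varepsilon^2/8&\varepsilon/4\end{pmatrix},\qquad x=\begin{pmatrix}0\\1\end{pmatrix},\qquad h(\lambda)=1+e^{-\lambda^2}.
$$

The hypotheses of (1) hold. The matrix $\hat S=S+ES+SE$ is $t$ times a fixed invertible matrix, so $h(\hat S)x\to x$ as $t\to\infty$, whereas $h(S)x=2x$. The first-layer coefficients differ by $1/2$ in the limit, however small $\varepsilon$ is. Hence (1) has to be read as a first-order statement for a fixed graph.

### 4.2 Stability of graph wavelets

We estimate the whole bank as one operator.

**Proposition 1 (Graph wavelet stability).** *In each of the following cases, $\|W(S)-W(\hat S)\|\le\eta$.*

| | Perturbation | Bank | $\eta$ |
|---|---|---|---|
| (a) | $\varepsilon$-reweighting | $\kappa$-regular | $(6+5\kappa)B\varepsilon$ |
| (b) | $\varepsilon$-reweighting, $\varepsilon\le\frac12$ | integral Lipschitz | $c\varepsilon\,(B+\sqrt J\,C\log\min\{N,1/\varepsilon\})$ |
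| (c) | $\varepsilon$-congruence | $\kappa$-regular, range $R$ | $c\varepsilon B\,(\kappa+\log\min\{N,R\})$ |
| (d) | $\varepsilon$-congruence | integral Lipschitz | $c\varepsilon\,(B+\sqrt J\,C)\log N$ |

The proof splits the derivative of $W$ into two parts. The first couples comparable frequencies and is controlled by the regularity of the bank. The second is a rotation that also couples distant frequencies. It behaves like a triangular truncation of $E$, which in general costs a logarithm. For a reweighting, positivity of the heat kernel removes this cost.

### 4.3 Stability of the graph scattering transform

Define

$$
\Gamma=\Big(\sum_{\ell=1}^{L-1}\ell^2B^{2\ell-2}\Big)^{1/2}.
$$

This does not involve $J$, and $\Gamma\le L^{3/2}/\sqrt3$ when $B\le1$.

**Proposition 2 (Propagation through the layers).** *For any symmetric $S$ and $\hat S$,*
$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le\Gamma\,\|W(S)-W(\hat S)\|\,\|U\|\,\|x\|.$$

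Propositions 1 and 2 give the main result.

**Theorem 1 (GST stability).** *In each of the cases (a)–(d), with the corresponding $\eta$,*

$$
\|\Phi(S,x)-\Phi(\hat S,x)\|\le\eta\,\Gamma\,\|U\|\,\|x\|. \tag{4}
$$

*In particular, for a $\kappa$-regular bank with $B=1$, every $\varepsilon>0$, and every $\varepsilon$-reweighting of a weighted Laplacian,*

$$
\|\Phi(S,x)-\Phi(\hat S,x)\|\le\frac{6+5\kappa}{\sqrt3}\,L^{3/2}\,\varepsilon\,\|U\|\,\|x\|.
$$

Case (a) covers the mixed dilations and contractions excluded in [2], on every graph with nonnegative weights. It also shows that diffusion scattering is stable under reweighting with no dependence on the spectral gap. Case (c) is a graph-independent bound for arbitrary error matrices, at a cost of order $\log J$ for dyadic wavelets. Cases (b) and (d) use only the filter hypotheses of [2].

**Corollary 1 (Additive model).** *Let the bank be integral Lipschitz, and let $h$ be $\Lambda$-Lipschitz on $[-4\|S\|,4\|S\|]$. Let $\hat S=S+E^{\mathsf T}S+SE$, where $E=\nu I+F$ and $|\nu|,\|F\|\le1/4$. Then (4) holds with*

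$$
\eta=\sqrt J\,C\,|\log(1+2\nu)|+c\,(B+\sqrt J\,C)\|F\|\log N+2\Lambda\|F^{\mathsf T}SF\|_{\mathrm{Fr}},
$$

*where $\|\cdot\|_{\mathrm{Fr}}$ is the Frobenius norm.*

Under the structural constraint of [2], take $\nu=m_N$, so that $\|F\|\le\varepsilon^2/2$. Then $\eta=\sqrt JC\varepsilon+O(\varepsilon^2)$. This gives (1) with every $J^\ell$ replaced by $J$, an additional factor $\|U\|=N^{-1/2}$, and an explicit remainder. Without the constraint, taking $\nu=0$ replaces the $\sqrt N$ of [3] by $\log N$.

## 5 Sharpness

The lower bounds hold for the pooled scattering coefficients themselves. Take $U=N^{-1}\mathbf 1^{\mathsf T}$ and write

$$
\mathrm{err}=\frac{\|\Phi(S,x)-\Phi(\hat S,x)\|}{\|U\|\,\|x\|}.
$$

**Theorem 2 (Lower bounds).** *Let $N\ge8$ be a power of two, and let $L\ge2$, $J\geq1$ and $B,C>0$. For each statement below there are a smooth bank forming a frame, an operator $S$ on $N$ nodes, and a signal $x$ for which it holds.*

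1. *Provided $N\ge JC^2/B^2$: the bank is integral Lipschitz, $S$ is a combinatorial Laplacian, and for every $0<\varepsilon\le cN^{-4}$ some $\varepsilon$-reweighting has $\mathrm{err}\ge c\varepsilon\sqrt JC\log N$.*
2. *The bank is integral Lipschitz, and for every sufficiently small $\varepsilon$ some $\varepsilon$-congruence has $\mathrm{err}\ge c\varepsilon\,\Gamma\sqrt JC\log N$.*
3. *The bank has two filters and is tight and $2$-regular, with range $R\le cN$. The operator $S$ is positive definite, and for every sufficiently small $\varepsilon$ some $\varepsilon$-congruence with diagonal $E$ has $\mathrm{err}\ge c\varepsilon B\log N$.*

Part 1 allows $\varepsilon$ of order $N^{-4}$, so both logarithms in (b) have the right order. Part 2 shows that, when $\sqrt JC\ge B$, the Lipschitz constant in (d) is optimal up to an absolute factor, jointly in $N,J,L,B$ and $C$. Part 3 shows that both logarithms in (c) have the right order. By parts 1 and 3, neither the regularity of the bank nor the Laplacian structure can be dropped from (a). We do not claim that the dependence on $L$ is optimal in (a)–(c).

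## 6 Conclusions

The stability of graph scattering does not require a structural constraint on the perturbation. With regular wavelets and a Laplacian shift operator, the transform is Lipschitz under arbitrary reweightings, uniformly over graphs and over the number of scales. Giving up either assumption costs a logarithmic factor, and this cost cannot be avoided.

---

# Supplementary Materials

## A Proof of Proposition 1: Graph wavelet stability

### A.1 Schur multipliers

For an array $m=(m_{ab})$ with entries in $\mathbb R^J$, let $m\circ X$ be the vertical stack of the $J$ entrywise products with $X$. Put $\|m\|_{\mathfrak M}=\sup_{\|X\|\le1}\|m\circ X\|$, with the supremum over complex matrices. The following facts follow directly from the definition.

- **(M1)** If $m_{ab}$ depends only on $a$, or only on $b$, then $\|m\|_{\mathfrak M}\le\max\|m_{ab}\|$.
- **(M2)** If $k$ is a scalar array, then $\|(k_{ab}m_{ab})\|_{\mathfrak M}\le\|k\|_{\mathfrak M}\|m\|_{\mathfrak M}$ and $\|k^{\mathsf T}\|_{\mathfrak M}=\|k\|_{\mathfrak M}$.
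- **(M3)** If $m$ is supported on rectangles with pairwise disjoint row sets and pairwise disjoint column sets, its norm is the largest of the norms on these rectangles.

Write $g^{[1]}(s,t)=(g(s)-g(t))/(s-t)$, with the value $g'(s)$ when $s=t$. The Daleckii–Krein formula [15, Ch. V] states that, for $g\in C^1$ and a $C^1$ Hermitian path $A_t$,

$$
\tfrac{d}{dt}g(A_t)=\big(g^{[1]}(s_a,s_b)\big)\circ\dot A_t \tag{5}
$$

in an eigenbasis of $A_t$ with eigenvalues $s_a$.

Let $D(g)$ be the supremum of $\|(g^{[1]}(s_a,s_b))\|_{\mathfrak M}$ over all $s_1,\dots,s_N$. Integrating (5) along a segment gives, for Hermitian matrices of size at most $N$,

$$
\|g(A)-g(A')\|\le D(g)\|A-A'\|. \tag{6}
$$

**Lemma 1.** *Let $\psi_b\in H^1(\mathbb R;\mathbb R^J)$ satisfy $\|\psi_b\|_{L^2}\le p$ and $\|\psi_b'\|_{L^2}\le q$ for every $b$. Then $m_{ab}=\psi_b(s_a-s_b)$ satisfies $\|m\|_{\mathfrak M}\le\sqrt{pq}$.*

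*Proof.* Let $A=\operatorname{diag}(s_a)$. By Fourier inversion, the $j$th block of $(m\circ X)x$ is

$$
\frac1{2\pi}\int e^{i\xi A}Xe^{-i\xi A}z_j(\xi)\,d\xi,\qquad z_j(\xi)_b=\hat\psi_{b,j}(\xi)x_b .
$$

Hence

$$
\|(m\circ X)x\|\le\frac{\|X\|}{2\pi}\int\Big(\sum_b\|\hat\psi_b(\xi)\|^2|x_b|^2\Big)^{1/2}d\xi .
$$

Apply Cauchy–Schwarz with the weight $q^2+p^2\xi^2$. The claim follows from $\int(q^2+p^2\xi^2)^{-1}d\xi=\pi/(pq)$ and $\int(q^2+p^2\xi^2)\|\hat\psi_b\|^2d\xi\le4\pi p^2q^2$. ∎

From now on, $D=\max\{D(g_+),D(g_-)\}$.

**Lemma 2.** *We have*

$$
D\le\tfrac52\kappa B\ \text{ for a $\kappa$-regular bank},\qquad D\le c\sqrt JC\log N\ \text{ for an integral Lipschitz bank}. \tag{7}
$$

*Proof.* Let $g=g_\pm$ and $\psi_b(u)=g^{[1]}(s_b+u,s_b)=\int_0^1g'(s_b+tu)\,dt$. In the regular case,

$$
\|\psi_b(u)\|\le\min\{\kappa B,\,2B/|u|\},\qquad\|\psi_b'(u)\|\le\min\{\kappa^2B/2,\,2\kappa B/|u|\}.
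$$

The last bound uses $u\psi_b'(u)=g'(s_b+u)-\psi_b(u)$. Since $\int\min\{\alpha,\beta/|u|\}^2du=4\alpha\beta$, Lemma 1 applies with $p^2=8\kappa B^2$ and $q^2=4\kappa^3B^2$. It gives $D\le32^{1/4}\kappa B\le\frac52\kappa B$.

For the second claim we use [11, (1.2)]. It states that if $f$ is a scalar Lipschitz function, $A$ and $A'$ are self-adjoint, and the spectrum of $A$ has $n$ points, then

$$
\|f(A)-f(A')\|\le c(1+\log n)\operatorname{Lip}(f)\|A-A'\|. \tag{8}
$$

Each component of $g$ is $C$-Lipschitz. Differentiating (8) bounds its multiplier on Hermitian matrices by $cC\log N$. A general matrix is $X_1+iX_2$ with $X_1,X_2$ Hermitian, which costs a factor $2$. Stacking the components costs a factor $\sqrt J$. ∎

### A.2 The derivative of the wavelet transform

Work in an eigenbasis of $S$, with eigenvalues $\lambda_a$. Put $s_a=\log|\lambda_a|$ when $\lambda_a\ne0$. With the convention $0/0=0$, define

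$$
\theta_{ab}=\frac{|\lambda_a|}{|\lambda_a|+|\lambda_b|},\qquad m_{ab}=\theta_{ab}\big(h(\lambda_a)-h(\lambda_b)\big),\qquad T=\theta\circ E .
$$

**Lemma 3.** *Let $S_t$, $0\le t\le1$, be a $C^1$ symmetric path of constant rank. At any time at which $\dot S=E^{\mathsf T}S+SE$,*

$$
\|\dot W\|\le\big(\|m\|_{\mathfrak M}+\|m^{\mathsf T}\|_{\mathfrak M}+2D\big)\|E\|, \tag{9}
$$

$$
\|\dot W\|\le4B\|T\|+2D\|E\|. \tag{10}
$$

*Proof.* The nonzero eigenvalues stay away from $0$ along the path. We may therefore alter $h$ near $0$, keeping $h(0)$, so that (5) applies.

If $\lambda_a$ and $\lambda_b$ are nonzero and have the same sign $\pm$, put

$$
r_{ab}=\frac{s_a-s_b}{\sinh(s_a-s_b)}\,g_\pm^{[1]}(s_a,s_b).
$$

Otherwise put $r_{ab}=0$. We claim that $\lambda_ah^{[1]}(\lambda_a,\lambda_b)=m_{ab}+r_{ab}$. For distinct eigenvalues of the same sign, this follows from

$$
\frac{\lambda_a}{\lambda_a-\lambda_b}-\frac{\lambda_a}{\lambda_a+\lambda_b}=\frac1{\sinh(s_a-s_b)}.
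$$

For equal eigenvalues, opposite signs, or a zero eigenvalue, it is immediate.

Since $\dot S_{ab}=\lambda_aE_{ab}+\lambda_bE_{ba}$ and $r$ is symmetric,

$$
\dot W=m\circ E+m^{\mathsf T}\circ E^{\mathsf T}+r\circ(E+E^{\mathsf T}).
$$

The function $u/\sinh u$ is the characteristic function of a logistic distribution. Its multiplier is therefore an average of unitary conjugations and has norm at most $1$. By (M2) and (M3), $\|r\|_{\mathfrak M}\le D$, which proves (9).

The $j$th blocks of the first two terms are the commutators $[h_j(S),T]$ and $[T^{\mathsf T},h_j(S)]$. Each of these two stacks has norm at most $2B\|T\|$, which proves (10). ∎

### A.3 The heat flow estimate

**Lemma 4.** *If $S$ is a weighted Laplacian and $E$ is diagonal in the node basis, then $\|T\|\le3\|E\|$.*

*Proof.* Normalize so that $E=\operatorname{diag}(\sigma)$ with $|\sigma(i)|\le1$. Conjugation by $M^{1/2}$ leaves $E$ unchanged and replaces $S$ by $G=M^{-1}\Delta$, which is self-adjoint on $\ell^2(\mu)$. All norms and inner products in this proof are those of $\ell^2(\mu)$.

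The matrix $P_t=e^{-tG}$ is stochastic and preserves $\mu$. Write $f_t=P_tf$ and

$$
\mathcal E(f)=\langle Gf,f\rangle=\sum_{\{i,k\}}w_{ik}(f(i)-f(k))^2 .
$$

Since $\theta_{ab}=\int_0^\infty\lambda_ae^{-t(\lambda_a+\lambda_b)}dt$, any real unit vectors $f,v$ satisfy

$$
\langle f,Tv\rangle=\int_0^\infty\langle Gf_t,\sigma v_t\rangle\,dt=2\int_0^\infty\langle Gf_t,P_t(\sigma v_{2t})\rangle\,dt. \tag{11}
$$

Decompose $P_t(\sigma v_{2t})=\sigma_tv_t+z_t$, where

$$
z_t(i)=\sum_kP_t(i,k)\,\sigma(k)\big(v_{2t}(k)-v_t(i)\big).
$$

*The term $z_t$.* Jensen's inequality and the invariance of $\mu$ give

$$
\|z_t\|^2\le\|v_{2t}\|^2+\|v_t\|^2-2\langle v_t,v_{3t}\rangle=\|v_t\|^2-\|v_{2t}\|^2 .
$$

By the spectral theorem,

$$
\int_0^\infty\|z_t\|^2\frac{dt}t\le\log2,\qquad\int_0^\infty t\|Gf_t\|^2dt\le\frac14 .
$$

By Cauchy–Schwarz, $z_t$ contributes at most $\sqrt{\log2}$ to (11).

*The term $\sigma_tv_t$.* We claim that

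$$
\int_0^\infty\mathcal E(\sigma_tv_t)\,dt\le2. \tag{12}
$$

For scalars $(\sigma,v)\in[-1,1]\times\mathbb R$, let $y=2-\sigma^2$ and $\mathcal B(\sigma,v)=v^2/y$. Then $0\le\mathcal B\le v^2$. Along a segment with constant velocity $(\sigma',v')$, put $q=v\sigma'/y$ and $p=v'+2\sigma q$. Differentiation gives

$$
\mathcal B''=\frac{2p^2}y+2q^2,\qquad(\sigma v)'=\sigma p+(2-3\sigma^2)q .
$$

By Cauchy–Schwarz,

$$
\big((\sigma v)'\big)^2\le\frac{\sigma^2y+(2-3\sigma^2)^2}2\,\mathcal B''=(2-5\sigma^2+4\sigma^4)\,\mathcal B''\le2\mathcal B''.
$$

The points $Z_i=(\sigma_t(i),v_t(i))$ lie in $[-1,1]\times\mathbb R$ because $P_t$ is stochastic. Integrating along the segment from $Z_k$ to $Z_i$ and using Jensen's inequality, we get

$$
\big((\sigma_tv_t)(i)-(\sigma_tv_t)(k)\big)^2\le2\big(\nabla\mathcal B(Z_i)-\nabla\mathcal B(Z_k)\big)\cdot(Z_i-Z_k).
$$

Multiply by $w_{ik}\geq0$ and sum over edges. Since $\mu_i\dot Z_i=-\sum_kw_{ik}(Z_i-Z_k)$, the result is

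$$
\mathcal E(\sigma_tv_t)\le-2\frac d{dt}\sum_i\mu_i\mathcal B(Z_i).
$$

Integration in $t$ proves (12).

Finally, $\int_0^\infty\mathcal E(f_t)\,dt\le1/2$. By (12) and Cauchy–Schwarz for the form $\mathcal E$, the term $\sigma_tv_t$ contributes at most $2$ to (11). Hence $\|T\|\le2+\sqrt{\log2}<3$. ∎

### A.4 Reweightings: cases (a) and (b)

We first change the edges. Let $S'=M^{-1/2}\hat\Delta M^{-1/2}$, so that $e^{-\varepsilon}S\preceq S'\preceq e^\varepsilon S$. The two operators have the same kernel, and $W(S)$ and $W(S')$ agree on it. On its orthogonal complement, operator monotonicity of the logarithm gives $\|\log S-\log S'\|\le\varepsilon$. By (6) applied to $g_+$,

$$
\|W(S)-W(S')\|\le D\varepsilon .
$$

We then change the node weights. Let $E=\frac12\log(M\hat M^{-1})$, which is diagonal with $\|E\|\le\varepsilon/2$. The path $S_t=e^{tE}S'e^{tE}$ joins $S'$ to $\hat S$ through weighted Laplacians of constant rank, and $\dot S_t=ES_t+S_tE$. By (10) and Lemma 4, $\|\dot W\|\le(6B+D)\varepsilon$. Therefore

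$$
\|W(S)-W(\hat S)\|\le(6B+2D)\varepsilon .
$$

Together with (7), this proves (a) and the $\log N$ bound in (b).

For the $\log(1/\varepsilon)$ bound, put $K=\sqrt JC$, so that $g=g_+$ is $K$-Lipschitz. Fix a smooth probability density $\varphi$ supported in $[-1,1]$. Let $g_k=g*2^k\varphi(2^k\cdot)$ and $d_k=g_k-g_{k-1}$, so that

$$
g=g_0+\sum_{k=1}^nd_k+(g-g_n).
$$

Regard each summand as an even bank through $s=\log|\lambda|$. At $\lambda=0$, give the first summand the value $h(0)$ and the others the value $0$. We bound their contributions to $\|W(S)-W(\hat S)\|$.

- The function $g_0$ and its first two derivatives are bounded by $cB$. By (a), it contributes at most $cB\varepsilon$.
- We have $\|d_k\|\le3K2^{-k}$, $\|d_k'\|\le2K$ and $\|d_k''\|\le cK2^k$. By (a), with $3K2^{-k}$ in place of $B$ and $\kappa=c2^k$, each $d_k$ contributes at most $cK\varepsilon$.
- Since $\|g-g_n\|\le K2^{-n}$, the last summand contributes at most $2K2^{-n}$.

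Taking $n=\lceil\log_2(1/\varepsilon)\rceil$ proves (b).

### A.5 Congruences: cases (c) and (d)

**Lemma 5.** *(i) For any $\tau>0$, the restrictions of $\theta$ to $\{|\lambda_a|\le\tau<|\lambda_b|\}$ and to $\{|\lambda_b|\le\tau<|\lambda_a|\}$ have multiplier norm at most $c$.*

*(ii) Let $\mathcal I$ be a set of indices of nonzero eigenvalues on which $\lfloor s_a\rfloor$ takes at most $n$ values. The restriction of $\theta$ to the rows in $\mathcal I$, or to the columns in $\mathcal I$, has multiplier norm at most $c\log(2n)$.*

*Proof.* Rows with $\lambda_a=0$ vanish, and $\theta=1$ on the rectangle $\{\lambda_a\ne0,\ \lambda_b=0\}$. Zero eigenvalues thus contribute at most $1$, and we discard them.

Now $\theta_{ab}=\vartheta(s_a-s_b)$, where $\vartheta(u)=(1+e^{-u})^{-1}$. The function $\vartheta$ agrees with an $H^1(\mathbb R)$ function on $(-\infty,1]$, and $1-\vartheta$ does so on $[0,\infty)$. By Lemma 1, $\theta$ has norm at most $c$ on any rectangle on which either $s_a-s_b\le1$ throughout or $s_a-s_b\ge0$ throughout. This proves (i).

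For (ii), partition $\mathbb R$ into the occupied intervals $[k,k+1)$ and the complementary intervals. This gives at most $2n+1$ cells. Bisect the ordered list of cells recursively, which takes at most $\lceil\log_2(2n+1)\rceil$ levels.

The pairs first separated at a given level form rectangles of the above kind, with disjoint row sets and disjoint column sets. By (M3), each level contributes at most $c$. A pair that is never separated and has an index in $\mathcal I$ lies in a single unit interval. By (M3), these pairs also contribute at most $c$ in total. ∎

Consider $S_t=(I+tE)^{\mathsf T}S(I+tE)$. This path has constant rank and satisfies

$$
\dot S_t=E_t^{\mathsf T}S_t+S_tE_t,\qquad E_t=(I+tE)^{-1}E,\qquad\|E_t\|\le2\varepsilon .
$$

Lemma 5(ii) with $n=N$ gives $\|\theta\|_{\mathfrak M}\le c\log N$ at every time. Integrating (10) yields

$$
\|W(S)-W(\hat S)\|\le c\varepsilon(B\log N+D).
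$$

By (7), this proves (d) and the $\log N$ bound in (c).

For the $\log R$ bound, write

$$
h(\lambda)=h_\infty+(h(0)-h_\infty)\mathbf 1_{\{|\lambda|\le\lambda_+\}}+\sum_{k\ge0}v_k(\lambda).
$$

Here $v_0$ is the part of the remainder on $\lambda_-\le|\lambda|\le\lambda_+$. For $k\ge1$, $v_k$ is the part where the distance from $\log|\lambda|$ to $[\log\lambda_-,\log\lambda_+]$ lies in $(k-1,k]$. The hypotheses give $\|h_\infty\|\le B$, $\|v_0\|\le2B$ and $\|v_k\|\le Be^{1-k}$ for $k\geq1$.

The array $m$ is linear in $h$, so we bound each term using (M1) and (M2).

- The constant contributes nothing.
- The step function contributes at most $cB$, by Lemma 5(i).
- The term $v_0$ contributes at most $cB\log R$, by Lemma 5(ii) with $n\le R+2$.
- For $k\ge1$, the term $v_k$ contributes at most $cBe^{-k}$, by Lemma 5(ii) with $n\le4$.

Hence $\|m\|_{\mathfrak M}\le cB\log R$, and the same argument bounds $\|m^{\mathsf T}\|_{\mathfrak M}$. Integrating (9) completes the proof of (c). ∎

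## B Proof of Proposition 2 and Theorem 1: GST stability

Let $X_\ell$ and $\hat X_\ell$ stack the $J^\ell$ signals of layer $\ell$ before pooling, computed with $S$ and $\hat S$. Then $X_\ell=|(I\otimes W(S))X_{\ell-1}|$ and $\|X_\ell\|\le B^\ell\|x\|$.

Put $d=\|W(S)-W(\hat S)\|$. The entrywise modulus is nonexpansive, so

$$
\|X_\ell-\hat X_\ell\|\le B\|X_{\ell-1}-\hat X_{\ell-1}\|+dB^{\ell-1}\|x\|.
$$

Since $X_0=\hat X_0$, induction gives $\|X_\ell-\hat X_\ell\|\le\ell B^{\ell-1}d\|x\|$. Applying $U$ to each signal and summing squares over $\ell$ proves Proposition 2. Theorem 1 follows by inserting Proposition 1. ∎

## C Proof of Corollary 1: Additive model

Let $\rho=1+2\nu\in[\frac12,\frac32]$ and $S'=(I+F/\rho)^{\mathsf T}S(I+F/\rho)$. Then

$$
\hat S=\rho S'-F^{\mathsf T}SF/\rho .
$$

Case (d) bounds $\|W(S)-W(S')\|$ by the second term of $\eta$. The operators $S'$ and $\rho S'$ have the same eigenvectors, so $\|W(S')-W(\rho S')\|\le\sqrt JC|\log\rho|$.

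Let $(\alpha_a,u_a)$ and $(\beta_b,v_b)$ be orthonormal eigenpairs of $\rho S'$ and $\hat S$. Both spectra lie in $[-4\|S\|,4\|S\|]$, so

$$
\|W(\rho S')-W(\hat S)\|_{\mathrm{Fr}}^2=\sum_{a,b}\|h(\alpha_a)-h(\beta_b)\|^2\langle u_a,v_b\rangle^2\le\Lambda^2\|\rho S'-\hat S\|_{\mathrm{Fr}}^2 .
$$

Add the three bounds and apply Proposition 2. ∎

## D Proof of Theorem 2: Lower bounds

We choose the node basis using the following observation. Let $Q$ be a symmetric orthogonal $n\times n$ matrix with trace zero, and let $y^{\mathsf T}Qy=0$. The two eigenspaces of $Q$ have equal dimension, and the projections of $y$ onto them have equal norm. Hence $Q$ has an orthonormal eigenbasis in which every coordinate of $y$ equals $\|y\|/\sqrt n$. We call it a *flat basis* for $(Q,y)$.

### D.1 A Cantor set construction

**Lemma 6.** *Let $q\ge1$, $n=2^{q+1}$ and $u=n^{-1/2}\mathbf 1\in\mathbb R^n$. There exist*

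- *a diagonal matrix $A=\operatorname{diag}(\alpha_a)$ with $\|A\|\le4/3$,*
- *a symmetric orthogonal matrix $Q$ with $\operatorname{tr}Q=u^{\mathsf T}Qu=0$, and*
- *a smooth function $f$ supported in $[-2,2]$, with $|f|\le1$, $|f'|\le4$ and $|f''|\le cn^2$,*

*such that the matrix $\big(f^{[1]}(\alpha_a,\alpha_b)Q_{ab}\big)$ has nonnegative entries and all its row sums are at least $q/4$.*

*Proof.* For $a\in\{0,1\}^q$, set

$$
\alpha_a=1+\sum_{k=1}^qa_k4^{-k},\qquad f(\alpha_a)=\sum_{k=1}^q(-1)^{k-1}a_k4^{-k}.
$$

Suppose $a$ and $b$ first differ in digit $k$. The later digits contribute at most $4^{-k}/3$ to each difference, so

$$
|\alpha_a-\alpha_b|\ge\tfrac23\,4^{-k},\qquad\tfrac12\le(-1)^{k-1}f^{[1]}(\alpha_a,\alpha_b)\le2. \tag{13}
$$

Set $f(0)=f(2)=0$. Between consecutive prescribed points, interpolate with rescaled copies of one smooth monotone step from $(0,0)$ to $(1,1)$ that is flat at both ends and has slope at most $2$. Extend $f$ evenly, and by zero outside $[-2,2]$. By (13), the stated bounds on $f$ hold. Also $f'(\alpha_a)=0$.

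Let $\Pi_k$ be the orthogonal projection onto functions of the first $k$ digits, with $\Pi_{-1}=0$. For $k\ge0$, its $(a,b)$ entry is $2^{k-q}$ if those digits agree, and $0$ otherwise. The matrix

$$
Q_0=\sum_{k=0}^q(-1)^k(\Pi_k-\Pi_{k-1})=2\sum_{k=0}^{q-1}(-1)^k\Pi_k+(-1)^qI
$$

is symmetric and orthogonal. If $a$ and $b$ first differ in digit $k$, then

$$
(Q_0)_{ab}=2^{1-q}\,\frac{1-(-2)^k}3 .
$$

This has sign $(-1)^{k-1}$ and modulus at least $2^{k-q-1}$. For each $a$ there are $2^{q-k}$ such $b$. By (13), all products $f^{[1]}(\alpha_a,\alpha_b)(Q_0)_{ab}$ are nonnegative, and each $k$ contributes at least $1/4$ to each row sum.

Finally, with $A_0=\operatorname{diag}(\alpha_a)$, take $A=A_0\oplus(-A_0)$ and $Q=Q_0\oplus(-Q_0)$. Then $\operatorname{tr}Q=u^{\mathsf T}Qu=0$. Since $f$ is even, the two blocks give the same products. ∎

For $0<\tau\le1/4$, $\gamma=C/8$ and a constant $\beta$ chosen below, define

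$$
h_j(\lambda)=\beta+\gamma\tau f\Big(\frac{\lambda-1}\tau\Big)\quad(1\le j\le J),\qquad S_t=e^{tQ/2}(I+\tau A)e^{tQ/2}.
$$

Then $|\lambda h_j'(\lambda)|\le C$. Put $H_t=h_1(S_t)$ and $\chi(t)=u^{\mathsf T}H_tu$. The eigenvalues $\lambda_a=1+\tau\alpha_a$ of $S_0$ exceed $1/2$, so (5) and Lemma 6 give

$$
(\dot H_0)_{ab}=\gamma f^{[1]}(\alpha_a,\alpha_b)Q_{ab}\,\frac{\lambda_a+\lambda_b}2,\qquad\chi'(0)\ge\frac{\gamma q}8. \tag{14}
$$

In an eigenbasis of $S_t$, the second-order version of (5) reads

$$
(\ddot H_t)_{ab}=2\sum_kh_1^{[2]}(\lambda_a,\lambda_k,\lambda_b)\dot S_{ak}\dot S_{kb}+h_1^{[1]}(\lambda_a,\lambda_b)\ddot S_{ab},
$$

where $h_1^{[2]}$ is the second divided difference and the $\lambda_a$ are now the eigenvalues of $S_t$. Each entry has modulus at most $\|h_1''\|_\infty\|\dot S\|^2+\|h_1'\|_\infty\|\ddot S\|$. Therefore

$$
|\chi''(t)|\le c\gamma n^3/\tau,\qquad0\le t\le1. \tag{15}
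$$

For parts 1 and 2, express all these matrices in a flat basis for $(Q,u)$. Then $Q$ is diagonal and $u$ is still $n^{-1/2}\mathbf 1$.

### D.2 Part 1

Let $N=2n$, $\tau=1/(2N)$ and $\beta=B/(2\sqrt J)$. The assumption $N\ge JC^2/B^2$ gives $\gamma\tau\le\beta/(8\sqrt N)$. In particular, the bank is a frame with upper bound $B$. Define

$$
V=\frac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix},\qquad S=I-\frac1N\mathbf 1\mathbf 1^{\mathsf T}+\tau VAV^{\mathsf T},\qquad x=Vu .
$$

We have $S\mathbf 1=0$, and every off-diagonal entry of $S$ is at most $-1/N+2/(3N)<0$. So $S$ is the combinatorial Laplacian of a complete graph with positive weights.

Replace $M=I$ by $\hat M=e^{-\varepsilon(Q\oplus Q)}$. This is an $\varepsilon$-reweighting, and it satisfies $SV=VS_0$ and $\hat SV=VS_\varepsilon$.

The entries of $x$ are $\pm N^{-1/2}$. Both $h_j(S)x$ and $h_j(\hat S)x$ lie within $\gamma\tau<\beta N^{-1/2}$ of $\beta x$, so they have the sign pattern of $x$. Consequently,

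$$
\phi_{(j)}(S,x)=N^{-1/2}\chi(0),\qquad\phi_{(j)}(\hat S,x)=N^{-1/2}\chi(\varepsilon).
$$

By (14) and (15), $\chi(\varepsilon)-\chi(0)\ge\gamma q\varepsilon/16$ whenever $\varepsilon\le cN^{-4}$. Summing squares over $j$ gives $\mathrm{err}\ge\sqrt J\gamma q\varepsilon/16$. Since $q=\log_2N-2\ge\frac13\log_2N$, part 1 follows.

### D.3 Part 2

Let $N=n$, $S=S_0$, $\hat S=S_\varepsilon$ and $x=u$. This is an $\varepsilon$-congruence, because $\|e^{\varepsilon Q/2}-I\|\le\varepsilon$ for $\varepsilon\le1/2$.

Take $\beta=B/\sqrt J-\gamma\tau$. For small $\tau$ the bank is a frame with upper bound $B$, and $\|H_t-(B/\sqrt J)I\|\le2\gamma\tau$. For small $\tau$, all vectors $H_t^\ell u$ with $\ell<L$ are therefore entrywise positive. Each of the $J^\ell$ coefficients in layer $\ell$ then equals $N^{-1/2}u^{\mathsf T}H_t^\ell u$.

By (14), $\dot H_0$ stays bounded as $\tau\to0$. Hence

$$
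\frac d{dt}\Big|_{t=0}u^{\mathsf T}H_t^\ell u=\ell\,(B/\sqrt J)^{\ell-1}\chi'(0)+o(1)\qquad(\tau\to0).
$$

Fix $\tau$ so that this is at least $\ell(B/\sqrt J)^{\ell-1}\gamma q/16$ for $1\le\ell<L$. Summing squares over all paths gives

$$
\liminf_{\varepsilon\to0}\frac{\mathrm{err}}\varepsilon\ge\frac{\gamma q}{16}\sqrt J\,\Gamma .
$$

Since $q=\log_2N-1$, part 2 follows.

### D.4 Part 3

Let $n=N/2$. Choose a smooth function $\omega$ with $|\omega'|,|\omega''|\le1$, equal to $s$ on $[0,2\pi(n+1)]$ and constant on each half-line outside $[-2,2\pi(n+1)+2]$. Define

$$
h(\lambda)=B\big(\sin\omega(\log|\lambda|),\ \cos\omega(\log|\lambda|)\big),
$$

extended continuously to $0$. This bank is tight and $2$-regular, and has range $R\le cN$.

For $1\le a,b\le n$, let $\lambda_a=e^{2\pi a+\pi/2}$ and $\lambda_b'=e^{2\pi b}$. Then $h_1(\lambda_a)=B$ and $h_1(\lambda_b')=0$. Put

$$
k_{ab}=\frac{\lambda_a+\lambda_b'}{\lambda_a-\lambda_b'},\qquad Z_{ab}=\frac1{\pi(a-b+1/2)} .
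$$

The matrix $Z$ is the classical test matrix for triangular truncation. It is a section of a Toeplitz matrix with a unimodular symbol, so $\|Z\|\le1$. Moreover, $k_{ab}$ has the sign of $Z_{ab}$ and $|k_{ab}|\ge1$. Therefore

$$
\frac1n\sum_{a,b}k_{ab}Z_{ab}\ge\frac1n\sum_{a,b}|Z_{ab}|\ge c\log N .
$$

Every real contraction is a convex combination of orthogonal matrices. So some orthogonal $O$ satisfies $n^{-1}\sum_{a,b} k_{ab}O_{ab}\ge c\log N$. Set

$$
S=\operatorname{diag}(\lambda_a)\oplus\operatorname{diag}(\lambda_b'),\qquad Q=\begin{pmatrix}0&O\\O^{\mathsf T}&0\end{pmatrix},\qquad x=\begin{pmatrix}0\\n^{-1/2}\mathbf 1\end{pmatrix},
$$

and let $\hat S=(I+\varepsilon Q)S(I+\varepsilon Q)$. Then $h_1(S)x=0$, and (5) gives

$$
h_1(\hat S)x=\varepsilon y+o(\varepsilon),\qquad y=\begin{pmatrix}Bn^{-1/2}(k\circ O)\mathbf 1\\0\end{pmatrix},\qquad\|y\|\ge cB\log N .
$$

Since $\operatorname{tr}Q=y^{\mathsf T}Qy=0$, we may take a flat basis for $(Q,y)$ as the node basis. In that basis $E=\varepsilon Q$ is diagonal, $\phi_{(1)}(S,x)=0$, and

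$$
\phi_{(1)}(\hat S,x)=\varepsilon N^{-1/2}\|y\|+o(\varepsilon).
$$

This proves part 3. ∎

**Remark 2.** Lemma 6 and the second-derivative estimate used for (15) give

$$
\|f(A+\delta Q)-f(A)\|\ge\delta q/4-cn^3\delta^2 .
$$

Place translates of the functions $f$, for $q=1,2,\dots$, on disjoint intervals, and divide their sum by $4$. The result is one smooth function $f_*$ with $|f_*|\le1$ and $\operatorname{Lip}(f_*)\le1$. Choosing $n$ of order $\delta^{-1/4}$ shows that, for all small $\delta$,

$$
\sup_{\|X-Y\|\le\delta}\|f_*(X)-f_*(Y)\|\ge c\,\delta\log(1/\delta),
$$

where the supremum is over symmetric matrices of all sizes. This matches the upper bound for bounded Lipschitz functions in [11], and improves the lower bound $c\,\delta\sqrt{\log(2/\delta)}$ proved there.
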